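# The Bayesian Noise Levels of Equivariant Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play methods use a Gaussian denoiser in place of an image prior. Their equivariant versions average a denoiser of noise level $\sigma$ over a random transformation of law $\pi$. We ask for which noise levels $\tau$ this average is still the posterior mean of some prior, and show that these levels are quantized. For every law $\pi$ on linear isometries and almost every prior, a level $\tau$ is possible if and only if $(\sigma/\tau)^2\pi$ is a finite sum of unit Dirac masses. Thus $n$ equally likely isometries give exactly the levels $\sigma/\sqrt{kn}$, $k\ge1$, and continuous rotations give none. Noising-denoising gives none for any non-Gaussian prior. Whenever $\sigma$ itself is excluded, another denoiser has a strictly smaller mean square error on every clean image.

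## 1 Introduction

An image $x\in\mathbb R^d$ is commonly estimated from degraded data by minimizing $f+\lambda r$, where $f$ measures the fit to the data and $r=-\log p$ comes from a prior $p$.

**Denoisers as priors** Regularization by Denoising (RED) [16] accesses $p$ only through a denoiser. Its Bayesian interpretation rests on this denoiser being the Minimum Mean Square Error (MMSE) denoiser of $p$ at a known noise level $\sigma$.

**Equivariant denoisers** Renaud, Leclaire and Papadakis [13] average the denoiser over random transformations. Their framework, named ERED, covers finite sets of isometries [18], infinite sets of isometries and the noising-denoising regularization SNORE [15]. Under a contraction hypothesis, the averaged denoiser is a proximal operator [14]. In general it differs from the best equivariant estimator, which is the MMSE denoiser of the augmented data [11]. To our knowledge, nobody has asked whether it is an MMSE denoiser at all, or at which noise level.

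**Combinations of scores** Averaging scores amounts to taking a geometric mean of densities [12]. Such combinations need not commute with the addition of noise [4,9]. These observations compare different noise levels for a single target distribution, as does the obstruction of [7] for regularizers. Here $\sigma$ is fixed, and both the new prior and its noise level are free.

**Contributions** **(1)** We write the average over $n$ isometries as the MMSE denoiser of an explicit prior at level $\sigma/\sqrt n$ (Proposition 1). **(2)** Our main result determines all possible levels, for every law on linear isometries and almost every prior (Proposition 2). **(3)** We give results for individual priors in each of the three settings of [13] (Propositions 3–5). **(4)** We deduce that equivariant denoisers are typically inadmissible at level $\sigma$ (Corollary 1).

## 2 Background on Equivariant Regularization by Denoising

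A *prior* is any probability measure $p$ on $\mathbb R^d$. Gaussian priors may be degenerate. Let $\mathcal N_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$ and let $p_\sigma=\mathcal N_\sigma*p$. By Tweedie's formula, the MMSE denoiser of $p$ is
$$D^p_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x).$$
The same formula defines $D^q_\tau$ for a *generalized prior* $q$, that is, a nonzero positive measure with $q_\tau$ finite everywhere. The function $q_\tau$ extends to an entire function on $\mathbb C^d$, and
$$|q_\tau(x+iy)|\le q_\tau(x)\,e^{\|y\|^2/2\tau^2}.\tag{1}$$

In particular, $p_\sigma$ has order at most $2$. On $\mathbb R^d$, the function $\log p_\sigma+\|\cdot\|^2/2\sigma^2$ is convex and $O(1+\|x\|^2)$, so $D_\sigma^p$ has at most linear growth. Taking Fourier transforms shows that $\log p_\sigma$ is a quadratic polynomial if and only if $p$ is Gaussian.

For a random transformation $G\sim\pi$ with Jacobian $J_G$, the equivariant regularization and denoiser of [13] are
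$$r^\pi_\sigma(x)=-\mathbb E\log p_\sigma(G(x)),\qquad \tilde D_\sigma(x)=\mathbb E\big[J_G^T(x)D^p_\sigma(G(x))\big].$$
We consider Borel probability measures $\pi$ on the orthogonal group $O(d)$, and the noising-denoising law $G(x)=x+\sigma Z$ with $Z\sim\mathcal N(0,I_d)$. In both cases,
$$\tilde D_\sigma(x)=x-\sigma^2\nabla r^\pi_\sigma(x).\tag{2}$$

## 3 Bayesian levels of an equivariant denoiser

*Notations* We write $\mathbb N^*=\{1,2,\dots\}$, and $z\cdot w=\sum_j z_jw_j$ for the bilinear product on $\mathbb C^d$.

### 3.1 Bayesian spectrum

**Definition 1 (Bayesian spectrum).** The set $\mathbf B_\sigma(p,\pi)$ consists of the $\kappa>0$ such that $\tilde D_\sigma=D^q_{\sigma/\sqrt\kappa}$ for some generalized prior $q$.

Thus $1\in\mathbf B_\sigma(p,\pi)$ means that $\tilde D_\sigma$ is a posterior mean at its nominal level.

**Remark 1 (Criterion).** Integrating (2) and rescaling $q$, we see that $\kappa\in\mathbf B_\sigma(p,\pi)$ if and only if
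$$e^{-\kappa r^\pi_\sigma}=q_{\sigma/\sqrt\kappa}\tag{3}$$
for some $q$. Equivalently, $\exp\big(\kappa(\|x\|^2/2\sigma^2-r_\sigma^\pi(x))\big)$ is the Laplace transform of a positive measure. In particular, $e^{-\kappa r_\sigma^\pi}$ must extend to an entire function.

The spectrum is therefore an analogue of the Jørgensen set of an exponential family [5]. The use of complex zeros to exclude fractional powers is classical for characteristic functions [8].

**Definition 2 (Integer multiples of $\pi$).** The set $\mathbf I(\pi)$ consists of the $\kappa>0$ such that $\kappa\pi$ is a finite sum of unit Dirac masses.

If $\pi$ has finite support and rational weights with least common denominator $n$, then $\mathbf I(\pi)=n\mathbb N^*$. Otherwise $\mathbf I(\pi)$ is empty.

### 3.2 The barycentric prior

**Proposition 1.** *Let $\pi=\frac1n\sum_{j=1}^n\delta_{g_j}$ with $g_j\in O(d)$, repetitions allowed. Let $X_1,\dots,X_n$ be independent with law $p$, and set $Y_j=g_j^{-1}X_j$ and $\bar Y=\frac1n\sum_jY_j$. Define a probability measure by*
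$$q(A)\propto\mathbb E\Big[\mathbf 1_A(\bar Y)\exp\Big(-\frac1{2\sigma^2}\sum_j\|Y_j-\bar Y\|^2\Big)\Big].$$
*Then $\tilde D_\sigma=D^q_{\sigma/\sqrt n}$. Consequently, $\mathbf I(\pi)\subset\mathbf B_\sigma(p,\pi)$ for every law $\pi$ on $O(d)$, every $p$ and every $\sigma$.*

*Proof.* We have $\sum_j\|x-Y_j\|^2=n\|x-\bar Y\|^2+\sum_j\|Y_j-\bar Y\|^2$. By independence,
$$e^{-nr^\pi_\sigma(x)}=\prod_jp_\sigma(g_jx)\propto\mathbb E\exp\Big(-\frac1{2\sigma^2}\sum_j\|x-Y_j\|^2\Big)\propto q_{\sigma/\sqrt n}(x).$$
We conclude with Remark 1. ∎

This is the familiar product formula for Gaussian kernel estimates [10]. Here it shows that the average ERED step with parameters $(p,\sigma,\lambda)$ is exactly a RED step with parameters $(q,\sigma/\sqrt n,\lambda/n)$. For the four flips or the four rotations used in [13], the resulting level is $\sigma/2$.

## 4 Quantization of the Bayesian levels

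### 4.1 Generic priors

We first show that Proposition 1 generically provides all the levels.

**Proposition 2 (Main result).** *Fix a probability measure $\pi$ on $O(d)$ and $\sigma>0$. The equality*
$$\mathbf B_\sigma(p,\pi)=\mathbf I(\pi)\tag{4}$$
*holds in each of the following cases.*

**(a)** *$p$ is a mixture of $k\ge2$ Gaussians, for Lebesgue-almost all weights, means and covariances.*

**(b)** *$p$ has $k\ge2$ atoms, for Lebesgue-almost all weights and locations.*

**(c)** *$p=(1-\epsilon)p^0+\epsilon p^\star$, for an arbitrary prior $p^0$ and almost every $\epsilon\in[0,1]$. Here $p^\star$ is a two-point prior that depends only on $(\pi,\sigma)$.*

*Proof.* We translate the failure of (4) into a property of meromorphic continuation. We then exclude this property for one prior and propagate the exclusion along segments.

*Step 1: test germs.* Given $\omega\in\mathbb R^d$, let $\varphi_p(\zeta)=\mathbb E\log p_\sigma(\zeta G\omega)$. This function is holomorphic near $0\in\mathbb C$, and equals $-r_\sigma^\pi(\zeta\omega)$ for real $\zeta$. We attach to $p$ a countable family of *test germs* at $0$.

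- If $\pi$ has infinite support, the only test germ is $\varphi_p'$.
- If $\pi$ has finite support, let $\mathbb F$ be the countable field generated by its weights. The test germs are the $e^{\kappa\varphi_p}$ with $\kappa\in\mathbb F$, $\kappa>0$ and $\kappa\notin\mathbf I(\pi)$.

We claim that if (4) fails, then some test germ extends meromorphically to $\mathbb C$. By Proposition 1, there is then $\kappa\in\mathbf B_\sigma(p,\pi)\setminus\mathbf I(\pi)$. By Remark 1, $H=e^{\kappa\varphi_p}$ extends to an entire function. For infinite support, the claim follows from $\varphi_p'=H'/(\kappa H)$.

For finite support, suppose first that one of the functions $\zeta\mapsto p_\sigma(\zeta g\omega)$, $g\in\operatorname{supp}\pi$, vanishes at some $\zeta_0\in\mathbb C$. Let $m_g$ be their orders at $\zeta_0$. The residue of $H'/H$ at $\zeta_0$ is $\kappa\sum_g\pi(g)m_g$, which must be a positive integer. Hence $\kappa\in\mathbb F$, and $H$ is a test germ. If none of these functions vanishes, then $\varphi_p$ is entire, and so is the test germ $e^{\varphi_p/2}$.

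*Step 2: two lemmas.* They are proved in Appendices A.2 and A.3.

**Lemma 1.** *There are $\omega\in\mathbb R^d$ and a two-point prior $p^\star$ such that no test germ of $p^\star$ extends meromorphically to $\mathbb C$.*

**Lemma 2.** *Let $h$ be holomorphic near $[0,1]\times\{0\}$ in $\mathbb C^2$. Let $E$ be the set of $\epsilon\in[0,1]$ for which the germ $h(\epsilon,\cdot)$ extends meromorphically to $\mathbb C$. If $1\notin E$, then $E$ has Lebesgue measure zero.*

*Step 3: propagation.* Let $(p^\epsilon)_{\epsilon\in[0,1]}$ be priors with $p^1=p^\star$, such that $(\epsilon,x)\mapsto p^\epsilon_\sigma(x)$ extends holomorphically near $[0,1]\times\{0\}$. Since $p^\epsilon_\sigma(0)>0$, each test germ is jointly holomorphic in $(\epsilon,\zeta)$ near $[0,1]\times\{0\}$. By Lemmas 1 and 2, for almost every $\epsilon$, none of the countably many test germs of $p^\epsilon$ extends. With Step 1, this proves (c).

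In (a) and (b), allow zero weights and singular covariances. The parameter set is then convex and contains a parameter $\theta^\star$ representing $p^\star$. Let $\mathbf N$ be the set of parameters for which some test germ extends. It is Borel, by Theorem 1 (Appendix A.1) and the continuity of the Taylor coefficients.

Every segment ending at $\theta^\star$ gives a family $(p^\epsilon)$ as above, because the covariances $\Sigma_j+\sigma^2I_d$ stay positive definite. So $\mathbf N$ meets every ray from $\theta^\star$ in a null set. Integration in polar coordinates shows that $\mathbf N$ is null. ∎

### 4.2 Arbitrary priors – Finite set of isometries

For finite groups, we can treat every prior if we discard countably many values of $\sigma$.

**Assumption 1.** **(a)** *$\pi$ is uniform on a subgroup $\mathcal G\subset O(d)$ of order $n$, and $p$ is not Gaussian.* **(b)** *For some $g\in\mathcal G$ and some $\sigma>0$, the equivariance defect $x\mapsto g^{-1}D^p_\sigma(gx)-D^p_\sigma(x)$ is not affine.*

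Gaussian priors have to be excluded. They give $\tilde D_\sigma(x)=Ax+b$ with $0\preceq A\prec I_d$, which is the MMSE denoiser of a Gaussian prior at every level. Assumption 1(b) holds for every non-invariant prior whose support is compact and not contained in an affine hyperplane (Appendix A.5).

**Proposition 3.** *Under Assumption 1(a), for all but countably many $\sigma>0$, there is $m\in\{1,\dots,n\}$ such that*
$$n\mathbb N^*\subset\mathbf B_\sigma(p,\pi)\subset\tfrac nm\mathbb N^*.\tag{5}$$
*If Assumption 1(b) also holds, one can take $m\le n-1$. Every Bayesian level $\tau$ then satisfies*
$$\tau\le\sigma\sqrt{1-1/n}.\tag{6}$$

For a single flip, Assumption 1 thus gives exactly $\mathbf B_\sigma(p,\pi)=2\mathbb N^*$ outside a countable set of $\sigma$. Section 5 shows that (5) and (6) are sharp for every $n$.

*Proof.* The main ingredient is the following property of Gaussian smoothing, proved in Appendix A.4.

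**Lemma 3.** *For every prior $p$ and all but countably many $\sigma>0$, the function $p_\sigma$ vanishes to order one along each irreducible component of its zero set in $\mathbb C^d$.*

We also use a consequence of Hadamard's factorization theorem, applied on the complex lines spanned by real vectors. If two entire functions of order at most $2$ are positive on $\mathbb R^d$ and have the same zeros with the same orders, then their ratio is $e^Q$ for a polynomial $Q$ of degree at most $2$. In particular, $p_\sigma$ has complex zeros, since $p$ is not Gaussian.

Take $\sigma$ as in Lemma 3. For each irreducible component $Y$ of the zero set of $\prod_g p_\sigma\circ g$, let $n_Y\in\{1,\dots,n\}$ be the number of $g\in\mathcal G$ such that $p_\sigma\circ g$ vanishes on $Y$. Let $m$ be the greatest common divisor of the $n_Y$.

If $\kappa\in\mathbf B_\sigma(p,\pi)$, then $H=e^{-\kappa r^\pi_\sigma}$ is entire. The identity
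$$\frac{dH}H=\frac\kappa n\sum_{g\in\mathcal G}\frac{d(p_\sigma\circ g)}{p_\sigma\circ g}$$
extends from $\mathbb R^d$ to an identity of meromorphic forms. By Lemma 3, comparing residues shows that $H$ vanishes along $Y$ to order $\kappa n_Y/n$. All these numbers are integers, so $\kappa m/n$ is an integer by Bézout's identity. Together with Proposition 1, this gives (5).

If $m=n$, all the functions $p_\sigma\circ g$ have the same zeros, each of order one. Then $\log p_\sigma\circ g-\log p_\sigma$ is a polynomial of degree at most $2$ for every $g$. Under Assumption 1(b), some third derivative of one of these differences, evaluated at some point, is a nonzero real-analytic function of $\sigma$. Its zeros are countable, and we discard them. Then $m\le n-1$, and (6) follows from $\kappa\ge n/m$. ∎

### 4.3 Digital images – Infinite set of isometries

A prior on digital images has finite support. For such priors, continuous groups can be handled without any exceptional set.

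**Assumption 2.** **(a)** *$\pi$ is the Haar measure of a closed subgroup $\mathcal G\subset O(d)$, with identity component $\mathcal G^0$.* **(b)** *$p$ has finitely many atoms $a_j$, carrying all its mass, and some difference $a_j-a_l$ is not fixed by $\mathcal G^0$.*

For continuous rotations, the last condition only asks for two images whose difference is not rotation invariant.

**Proposition 4.** *Under Assumption 2, $\mathbf B_\sigma(p,\pi)=\emptyset$ for every $\sigma>0$.*

*Proof.* Write $p_\sigma(x)e^{\|x\|^2/2\sigma^2}=\sum_jw_je^{a_j\cdot x/\sigma^2}$ with $w_j>0$. Suppose that $\kappa\in\mathbf B_\sigma(p,\pi)$, and set
$$h(x)=\kappa\sigma^{-2}\,\mathbb E\max_j\,(a_j\cdot Gx).$$
This is the support function of a $\mathcal G$-invariant compact convex set $C$. By Remark 1, there is a finite positive measure $\mu$ such that
$$c_1e^{h(x)}\le\int e^{b\cdot x}\mu(db)\le c_2e^{h(x)},\qquad c_1=(\min_jw_j)^\kappa,\quad c_2=\Big(\sum_jw_j\Big)^\kappa.$$

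Replace $x$ by $Rx$ and let $R\to\infty$. The upper bound shows that $\mu$ is supported in $C$. The lower bound and dominated convergence then give
$$\mu\{b\in C: b\cdot x=h(x)\}\ge c_1\quad\text{for every }x.$$
Each exposed point of $C$ thus has mass at least $c_1$, so there are finitely many of them. Exposed points are dense among extreme points (Straszewicz's theorem), so $C$ is a polytope.

The connected group $\mathcal G^0$ permutes the vertices of $C$, hence fixes them. Thus $C$ lies in the fixed subspace $V$ of $\mathcal G^0$. For $x\in V^\perp$, we get
$$0=h(x)+h(-x)=\kappa\sigma^{-2}\,\mathbb E\max_{j,l}\,(a_j-a_l)\cdot Gx.$$
The integrand is continuous and nonnegative on $\mathcal G$, so it vanishes at the identity. Hence all the differences $a_j-a_l$ lie in $V$, contrary to Assumption 2(b). ∎

### 4.4 Arbitrary priors – Noising-denoising

**Proposition 5.** *Let $\pi$ be the noising-denoising law and let $\sigma>0$. Then $\mathbf B_\sigma(p,\pi)=(0,\infty)$ if $p$ is Gaussian, and $\mathbf B_\sigma(p,\pi)=\emptyset$ otherwise.*

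*Proof.* If $p$ is Gaussian, then $\tilde D_\sigma=D^p_\sigma$ is an affine map of the form described after Assumption 1.

Conversely, let $\kappa\in\mathbf B_\sigma(p,\pi)$. The function $r^\pi_\sigma=-\mathcal N_\sigma*\log p_\sigma$ is entire, because $\log p_\sigma$ has polynomial growth. So (3) holds on $\mathbb C^d$, and (1) gives
$$-\operatorname{Re}r^\pi_\sigma(x+iy)\le\log\|p_\sigma\|_\infty+\|y\|^2/2\sigma^2.$$
By the Borel–Carathéodory inequality, $r^\pi_\sigma$ is a polynomial of degree at most $2$. The polynomial $P=-r^\pi_\sigma+\frac{\sigma^2}2\Delta r^\pi_\sigma$ then satisfies $\mathcal N_\sigma*(\log p_\sigma-P)=0$. Gaussian convolution is injective on tempered distributions, so $\log p_\sigma=P$ and $p$ is Gaussian. ∎

### 4.5 Consequence for the denoising error

Let $R(D,x)=\mathbb E\|D(x+\sigma Z)-x\|^2$ be the error of a denoiser $D$ on the clean image $x$.

**Corollary 1.** *If $1\notin\mathbf B_\sigma(p,\pi)$, there is a denoiser $D$ such that*
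$$R(D,x)<R(\tilde D_\sigma,x)\quad\text{for every }x\in\mathbb R^d.$$
*If $\pi$ is the Haar measure of a closed subgroup of $O(d)$, then $D$ can be chosen equivariant.*

The hypothesis holds in Proposition 2 unless $\pi$ is a Dirac mass. It also holds under (6), under Assumption 2, and for noising-denoising with any non-Gaussian prior.

*Proof.* The error of $\tilde D_\sigma$ is finite, by linear growth. By continuity, $\tilde D_\sigma$ does not agree almost everywhere with any $D^q_\sigma$. Brown's theorem (Theorem 3, Appendix A.1) gives a denoiser $D'$ whose error is nowhere larger and somewhere smaller. In particular, $D'\ne\tilde D_\sigma$ on a set of positive Lebesgue measure.

By strict convexity, $D=(D'+\tilde D_\sigma)/2$ is strictly better at every $x$. In the Haar case, Jensen's inequality bounds the error of $y\mapsto\mathbb E[G^{-1}D(Gy)]$ at $x$ by
$$\mathbb E R(D,Gx)<\mathbb E R(\tilde D_\sigma,Gx)=R(\tilde D_\sigma,x).\qquad∎$$

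## 5 Examples

**Every value of $m$ occurs.** Let $\mathcal G$ be the cyclic shifts of $\mathbb R^n$. Under $p$, let $m$ coordinates be independent uniform signs, and let the others be zero. Then
$$e^{-\kappa r^\pi_\sigma(x)}\propto\mathcal N_{\sigma/\sqrt\kappa}(x)\prod_{j=1}^n\cosh(x_j/\sigma^2)^{\kappa m/n}.$$
Remark 1 gives $\mathbf B_\sigma(p,\pi)=\frac nm\mathbb N^*$ for every $\sigma$. The choice $m=n-1$ attains (6).

**Exceptional values of $\sigma$ occur.** Let $d=1$ and $\mathcal G=\{\pm1\}$. Given $\sigma$, choose $p$ on $\{0,1,2\}$ such that $p_\sigma(x)\propto\mathcal N_\sigma(x)(1+2e^{x/\sigma^2})^2$. Assumption 1 holds, but
$$e^{-r^\pi_\sigma(x)}\propto\mathcal N_\sigma(x)(1+2e^{x/\sigma^2})(1+2e^{-x/\sigma^2}),$$
so $1\in\mathbf B_\sigma(p,\pi)$.

**Non-invariance cannot replace Assumption 1(b).** Let $\mathcal G$ be the quarter turns of $\mathbb R^2$. Let $p$ be the equal mixture of the centered Gaussians with covariances $\left(\begin{smallmatrix}2&\pm1\\\pm1&1\end{smallmatrix}\right)$. With $t=\sigma^2$ and $s=t^2+3t+1$,
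$$p_\sigma(x)\propto\exp\Big(-\frac{(1+t)x_1^2+(2+t)x_2^2}{2s}\Big)\cosh\frac{x_1x_2}s.$$
The last factor is invariant. Hence $e^{-r^\pi_\sigma}$ is proportional to a mixture of two Gaussians whose precision matrices have eigenvalues $(t+\frac12)/s$ and $(t+\frac52)/s$. Both are smaller than $1/t$, so $1\in\mathbf B_\sigma(p,\pi)$ for every $\sigma$.

**Continuous groups have non-invariant exceptions.** Let $\pi$ be the Haar measure of $SO(2)$, and set
$$P(x)=\big|1+\|x\|^2+x_1+ix_2\big|^2,\qquad\tilde P(x)=(1+\|x\|^2)^2.$$
We have $P\ge\tilde P/4$, and the mean value property gives $\mathbb E\log P(Gx)=\log\tilde P(x)$. The relation $\mathcal N_\sigma*(Q\,\mathcal N_{\sqrt{1-\sigma^2}})=(A_\sigma Q)\,\mathcal N_1$ defines a linear operator $A_\sigma$ on polynomials of degree at most $4$, which tends to the identity as $\sigma\to0$.

For small $\sigma$, both $A_\sigma^{-1}P$ and $A_\sigma^{-1}\tilde P$ are therefore positive. This gives priors with $p_\sigma\propto P\mathcal N_1$ and $q_\sigma\propto\tilde P\mathcal N_1$. Thus $1\in\mathbf B_\sigma(p,\pi)$, although $p$ is not invariant.

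## 6 Conclusion

For almost every prior, the noise levels at which an equivariant denoiser is a posterior mean are determined by the arithmetic of $\pi$. A group of order $n$ yields an explicit prior at level $\sigma/\sqrt n$, and generically none at a higher level. Continuous groups generically yield no prior at any level, and noising-denoising yields one only in the Gaussian case. We have not classified the exceptional priors for continuous groups, and Corollary 1 does not quantify the possible gain.

## References

1. Brown, L.D.: Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann. Math. Statist. 42 (1971)
2. Hadamard, J.: Essai sur l'étude des fonctions données par leur développement de Taylor. J. Math. Pures Appl. 8 (1892)
3. Chirka, E.M.: Complex Analytic Sets. Kluwer (1989)
4. Du, Y., et al.: Reduce, reuse, recycle: compositional generation with energy-based diffusion models and MCMC. ICML (2023)
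5. Jørgensen, B.: Exponential dispersion models. J. R. Stat. Soc. B 49 (1987)
6. Lelong, P.: Intégration sur un ensemble analytique complexe. Bull. Soc. Math. France 85 (1957)
7. Liu, K.: Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926
8. Lukacs, E.: Characteristic Functions, 2nd edn. Griffin (1970)
9. Moufad, B., et al.: Conditional diffusion models with classifier-free Gibbs-like guidance. arXiv:2505.21101
10. Neiswanger, W., Wang, C., Xing, E.: Asymptotically exact, embarrassingly parallel MCMC. UAI (2014)
11. Nguyen, M.H., Do, Q.B., Pauwels, E., Weiss, P.: An analytic theory of convolutional neural network inverse problems solvers. arXiv:2601.10334
12. Razafindralambo, R., et al.: When are two scores better than one? Investigating ensembles of diffusion models. arXiv:2601.11444
13. Renaud, M., Leclaire, A., Papadakis, N.: Equivariant denoisers for image restoration. arXiv:2412.05343
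14. Renaud, M., Guez, E., Leclaire, A., Papadakis, N.: Equivariant denoisers for plug and play image restoration. arXiv:2511.10340
15. Renaud, M., Prost, J., Leclaire, A., Papadakis, N.: Plug-and-play image restoration with stochastic denoising regularization. ICML (2024)
16. Romano, Y., Elad, M., Milanfar, P.: The little engine that could: regularization by denoising (RED). SIAM J. Imaging Sci. 10 (2017)
17. Rothstein, W.: Ein neuer Beweis des Hartogsschen Hauptsatzes und seine Ausdehnung auf meromorphe Funktionen. Math. Z. 53 (1950)
18. Terris, M., Moreau, T., Pustelnik, N., Tachella, J.: Equivariant plug-and-play image reconstruction. CVPR (2024)

## A Technical proofs

### A.1 Classical results

We use the three theorems below, together with basic facts on analytic sets [3].

**Theorem 1 (Hadamard [2]).** *Let $\sum_k c_k\zeta^k$ have positive radius of convergence. Let $R_j\in(0,\infty]$ be the radius of the largest disc centered at $0$ to which it extends meromorphically with at most $j$ poles, counted with multiplicity. Then, for $m\ge1$,*
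$$\limsup_{k\to\infty}\big|\det(c_{k+i+j})_{0\le i,j<m}\big|^{1/k}=(R_0\cdots R_{m-1})^{-1}.$$

The sequence $(R_j)$ is nondecreasing. So the series extends meromorphically to $\mathbb C$ if and only if the $m$-th root of this quantity tends to $0$.

**Theorem 2 (Lelong [6]).** *Integration over the regular part of a closed complex hypersurface $Y\subset\mathbb C^d$, $d\ge2$, defines a closed current of locally finite mass. In particular, for $\psi\in\mathcal C^2_c(\mathbb C^d,\mathbb R)$,*
$$\int_{Y_{\rm reg}}\operatorname{tr}\big(\nabla^2\psi|_{TY}\big)\,d\mathrm{vol}=0.$$

Here $\nabla^2\psi$ is the real Hessian. The integrand is a constant multiple of the exact form $dd^c\psi\wedge(dd^c\|z\|^2)^{d-2}$ restricted to $Y$.

**Theorem 3 (Brown [1, Theorem 3.1.1]).** *Call a denoiser admissible if no denoiser has an error $R$ that is nowhere larger and somewhere smaller. Every admissible denoiser equals $D^q_\sigma$ almost everywhere, for some generalized prior $q$.*

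### A.2 Proof of Lemma 1

If $\pi$ has finite support, let $S$ be this support. Otherwise, let $S$ consist of a convergent sequence of distinct points of the support, together with its limit. Choose $a,\omega\in\mathbb R^d$ so that the numbers $s_g=a\cdot g\omega$, $g\in S$, are nonzero and pairwise distinct. This only requires avoiding the zero sets of countably many nonzero bilinear forms.

Let $p^\star$ be supported on $\{0,\sigma^2a\}$, with weights such that $p^\star_\sigma(x)\propto\mathcal N_\sigma(x)(1+2e^{a\cdot x})$. Let $\nu$ be the law of $a\cdot G\omega$, which is supported in some interval $[-M,M]$. Up to a polynomial, $\varphi'_{p^\star}$ equals
$$\Psi(\zeta)=\int\frac{2se^{s\zeta}}{1+2e^{s\zeta}}\,\nu(ds).$$
Let $W$ be the set of zeros of $1+2e^w$, and fix $w_0\in W$. These zeros are simple and all have real part $-\log2$.

*Finite support.* If $w_0/s_g=w/s_{g'}$ with $w\in W$, comparing real parts gives $g=g'$. So $\Psi$ has residue $\pi(g)$ at $w_0/s_g$. If $e^{\kappa\varphi_{p^\star}}$ extends meromorphically, every $\kappa\pi(g)$ is therefore an integer. This means that $\kappa\in\mathbf I(\pi)$, so no test germ extends.

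*Infinite support.* The function $\Psi$ is holomorphic on
$$\Omega=\{\zeta: s\zeta\notin W\text{ for all }s\in[-M,M]\}.$$
This set is open and star-shaped about $0$, and its complement lies in countably many lines. A meromorphic extension of the germ would thus equal $\Psi$ almost everywhere. The distribution $\bar\partial\Psi$ would then have closed discrete support.

The integrand defining $\Psi$ is locally integrable in $\zeta$, uniformly in $s\in[-M,M]$. For $s\neq0$, it has simple poles of residue $1$ at the points $w/s$, $w\in W$. By Fubini's theorem, $\bar\partial\Psi$ is a positive multiple of the positive measure
$$\sum_{w\in W}\int_{s\ne0}\delta_{w/s}\,\nu(ds).$$
Its support contains the points $w_0/s_g$, $g\in S$, which accumulate in $\mathbb C$. This is a contradiction. ∎

### A.3 Proof of Lemma 2

This is a variant of the Hartogs–Rothstein theorem [17], for which we give a direct proof. Let $U=\{-\delta<\operatorname{Re}\epsilon<1+\delta,\ |\operatorname{Im}\epsilon|<\delta\}$ with $\delta$ small. After rescaling $\zeta$ and $h$, the Taylor coefficients $c_k(\epsilon)$ of $h(\epsilon,\cdot)$ are holomorphic and bounded by $1$ near $\bar U$. The functions
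$$v_{k,m}=\frac1{km}\log\frac{|\det(c_{k+i+j})_{0\le i,j<m}|}{m!}$$
are nonpositive, and subharmonic or identically $-\infty$. Set $v=\limsup_m\limsup_kv_{k,m}$. By Theorem 1, $v(\epsilon)=-\infty$ exactly when $h(\epsilon,\cdot)$ extends meromorphically to $\mathbb C$. In particular, $E$ is Borel.

Suppose that $E$ has positive measure. For $\epsilon\in U\setminus\mathbb R$, let $\mu_\epsilon$ be the harmonic measure at $\epsilon$ of the half-rectangle containing $\epsilon$. Then $\mu_\epsilon(E)>0$ and
$$v_{k,m}(\epsilon)\le\int_Ev_{k,m}\,d\mu_\epsilon.$$
Two applications of Fatou's lemma give $v(\epsilon)=-\infty$. The same argument, applied to the sub-mean inequality on a small circle centered at $1$, gives $v(1)=-\infty$. Thus $1\in E$. ∎

### A.4 Proof of Lemma 3

The function $F(z,t)=p_{\sqrt t}(z)$ extends holomorphically to $\mathbb C^d\times\{\operatorname{Re}t>0\}$, where it solves $\partial_tF=\frac12\Delta_zF$. No slice $F(\cdot,t)$ vanishes identically, since its integral over $\mathbb R^d$ is $1$.

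*Step 1: the exceptional set.* Let $X$ be the zero set of $F$, and let $h$ denote a local reduced equation of $X$. The equations $h=0$, $\nabla_zh=0$ define an analytic subset $X'\subset X$, independently of the choice of $h$.

If $\dim X'=d$, then $t$ is constant on an open piece of the regular part of $X$, and a slice of $F$ vanishes identically. So $\dim X'\le d-1$. A slice $X'_t=\{z:(z,t)\in X'\}$ can therefore have dimension $d-1$ only if $t$ is the constant value of the time coordinate on an irreducible component of $X'$. There are countably many components, and we discard these values of $t$.

*Step 2: a multiple component has isotropic normals.* Fix a remaining $t>0$. Suppose that $F(\cdot,t)$ vanishes to order $\ell\ge2$ along an irreducible hypersurface $Y$. For $z\in Y\setminus X'_t$, we can write $F=h^\ell u$ near $(z,t)$, with $u\ne0$ and $\nabla_zh\ne0$. Dividing the heat equation by $h^{\ell-2}$ and restricting to $h=0$ gives
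$$\nabla_zh\cdot\nabla_zh=0.\tag{7}$$
For $d=1$, the set $X_t'$ is empty and (7) is already a contradiction. For $d\ge2$, relation (7) holds at almost every point of $Y$. At such a point, the real normal plane of $Y$ is $\mathbb C\,\overline{\nabla_zh}$. By (7), each of its vectors $\alpha+i\beta$ satisfies $\|\alpha\|=\|\beta\|$.

*Step 3: a maximum principle.* Since $F(\cdot,t)>0$ on $\mathbb R^d$, the hypersurface $Y$ avoids $\mathbb R^d$. Hence the coercive function
$$\rho(x+iy)=\|y\|+\tfrac12\sqrt{1+\|x\|^2}$$
is smooth near $Y$. Its gradient has real part of norm at most $\frac12$ and imaginary part of norm $1$. The squared distance from this gradient to the set $\{\|\alpha\|=\|\beta\|\}$ is therefore at least $\frac18$. By Step 2, its tangential part satisfies $\|\nabla^Y\rho\|^2\ge\frac18$ almost everywhere on $Y$.

Let $\rho_0=\min_Y\rho$. Let $C$ bound $|\operatorname{tr}(\nabla^2\rho|_{TY})|$ at the regular points of the compact set $K=Y\cap\{\rho\le\rho_0+1\}$. For $0<\eta<1$, set $w=(\rho_0+\eta-\rho)_+$. Let $\psi=\chi w^3$, where the smooth cutoff $\chi$ equals $1$ near $K$ and vanishes near $\mathbb R^d$. Then $\psi\in\mathcal C^2_c$, and almost everywhere on $Y$,
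$$\operatorname{tr}(\nabla^2\psi|_{TY})=6w\|\nabla^Y\rho\|^2-3w^2\operatorname{tr}(\nabla^2\rho|_{TY})\ge w\big(\tfrac34-3C\eta\big).$$
The function $w$ is positive on a nonempty open subset of $Y$. For small $\eta$, the integral of the left-hand side is thus positive, which contradicts Theorem 2. ∎

### A.5 Assumption 1(b) for compactly supported priors

Let $p$ have compact support, not contained in an affine hyperplane. Suppose that the equivariance defect of $g$ is affine for every $t=\sigma^2$, and let $p'$ be the image of $p$ under $g^{-1}$. We show that $p'=p$.

The function $\log(p'_\sigma/p_\sigma)$ is a polynomial that vanishes at $0$, and it is $O(\|x\|)$ by compactness. It therefore equals $c\cdot x/t$ for some $c\in\mathbb R^d$. By uniqueness of Laplace transforms, $e^{-\|a\|^2/2t}p'(da)$ is the translate by $c$ of $e^{-\|a\|^2/2t}p(da)$. Comparing the compact supports shows that $c$ does not depend on $t$.

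Thus, for every $t>0$, the translate of $p'$ by $-c$ equals $e^{(2a\cdot c+\|c\|^2)/2t}p(da)$. This forces $2a\cdot c+\|c\|^2=0$ on the support of $p$. Hence $c=0$ and $p'=p$. ∎
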